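# Inconsistency of greedy rectangle forests in three or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The greedy tree classifier of Devroye, Györfi, and Lugosi repeatedly cuts out, from inside one cell, the rectangle that lowers the training error most. Biau, Devroye, and Lugosi obtain their greedy random forest by bagging it. Both rules have been stated to be consistent in every dimension when the features have non-atomic marginals and the number of cuts grows slowly. We show that this is true only in dimensions one and two. For every $d\ge3$ and $\varepsilon>0$ there is a noiseless problem with uniform features on which the error of both rules is asymptotically at least $1/2-\varepsilon$. This holds for any number of cuts, any tie-breaking rule, and any subsample size tending to infinity. With a bounded density in place of the uniform one, the Bayes classifier may even be the indicator of finitely many rectangles. In the plane, the number of cuts needed on large samples can be exponential in the number of such rectangles. Letting the selected rectangles overlap restores the consistency theorem in all dimensions.

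## 1 Introduction

The trees in Breiman's random forests [4] are grown greedily, one coordinate cut at a time. Forests are known to fail for two kinds of reasons. The first is that leaves with few observations may retain noise that averaging does not remove. See Biau, Devroye, and Lugosi [1, Proposition 6.1], Tang, Garreau, and von Luxburg [9], and Chetverikov, Shaikh, and Wilhelm [5]. The second is that a single cut is a poor guide to a good partition. An example appears in [1, Figure 1], and lower bounds on high-dimensional Boolean cubes are given by Blanc, Lange, and Tan [2] and by Tan, Klusowski, and Balasubramanian [8].

Devroye, Györfi, and Lugosi [6, Section 20.14] designed a tree to avoid both difficulties. It cuts out an entire rectangle at each step, and it stops after $k$ steps. The *greedy random forest* of [1] takes a vote among such trees, grown on subsamples of expected size $nq_n$. Theorem 6.1 of [1] asserts that this forest is consistent in $\mathbb R^d$ whenever the marginals are non-atomic and

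$$nq_n\to\infty,\qquad k\to\infty,\qquad k=o\Big(\sqrt{nq_n/\log(nq_n)}\Big).$$

It is deduced from the corresponding assertion for one tree, [6, Theorem 20.9]. We take the definition of the tree and both statements from [1].

In this paper we show that both assertions are false for every $d\geq3$, and that no other choice of $k$ rescues them. The obstruction is geometric. In the plane, the complement of $k$ disjoint rectangles splits into $O(k)$ rectangles, and the greedy rule succeeds because $\sum 1/k$ diverges. In space, $k$ thin rods in three directions may leave a complement that needs order $k^{3/2}$ pieces. This configuration is classical in the study of binary space partitions, see Paterson and Yao [7]. We arrange rods at all scales and choose the labels so that the empirical greedy rule is forced to select them. The idea of distracting a tree with infinitely many decoys comes from the striped example of [1]. Our decoys also block the later cuts, which is why growing the tree further does not help.

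In Section 2 we define the classifiers and bound their error on the line and in the plane. We also give a modification that works in every dimension.

In Section 3 we develop a way of dictating the choices of the greedy rule.

Section 4 contains the main result, the counterexamples for $d\ge3$.

In Section 5 we show that the exponent in the planar bound has the right order. To summarize, suppose that the Bayes classifier is constant on each of $s$ rectangles partitioning $\mathbb R^d$, with $s$ large. Fix $k$ and let $nq_n\to\infty$. In the worst case, the number of steps needed for an excess error below $1/400$ is $O(s)$ on the line, $e^{\Theta(s)}$ in the plane, and infinite for $d\geq 3$.

## 2 Greedy trees and greedy forests

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathbb R^d\times\{0,1\}$. We write $\mu$ for the law of $X$, $\mu_n$ for its empirical version, and $\lambda$ for Lebesgue measure. The probability of error of a classifier $g$, given the data, is $L(g)$, and the Bayes risk is $L^*$. Consistency means that $\mathbb EL(g_n)\to L^*$. Put

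$$S(A)=\mathbb E\big[(2Y-1)\mathbb 1_{\{X\in A\}}\big],\qquad S_n(A)=\frac1n\sum_{i=1}^n(2Y_i-1)\mathbb 1_{\{X_i\in A\}}.$$

A *rectangle* is a product of $d$ intervals of any kind. The *greedy tree* starts from the single cell $\mathbb R^d$. A cell $A$ has label 1 if $S_n(A)>0$, and label 0 otherwise. A rectangle $T$ is *legal* if it is contained in one cell $R$. A step replaces $R$ by $T$ and $R\setminus T$, where $T$ is a legal rectangle that minimizes the resulting training error. Ties are broken arbitrarily.

A cell $A$ contributes $(\mu_n(A)-|S_n(A)|)/2$ to the training error. Hence, if $R$ has label 0, selecting $T$ lowers this error by

$$\operatorname{gain}(T)=\max\{0,\ S_n(T),\ S_n(R\setminus T)\}.\tag{1}$$

If $R$ has label 1, the same formula holds with $-S_n$ in place of $S_n$.

Now keep each observation independently with probability $q_n$, and let $g_n(x,Z)$ be the tree grown on the subsample, where $Z$ denotes the randomization. Given its size $N$, the subsample is i.i.d. The *greedy forest* $f_n$ is either the majority vote of any number of such trees, or the averaged classifier $\mathbb 1_{\{\mathbb E_Zg_n(x,Z)\ge1/2\}}$. One tree with $q_n=1$ is a special case. As in the proof of [1, Proposition 2.1], Markov's inequality gives

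$$\mathbb P\{f_n(x)=y\}\le2\,\mathbb P\{g_n(x,Z)=y\},\qquad y\in\{0,1\}.\tag{2}$$

We also consider the *overlapping variant*. It may split a cell $R$ into $R\cap T$ and $R\setminus T$ for any rectangle $T$, legal or not, and is otherwise unchanged.

We begin with the positive side. Consistency for $d\le2$ belongs to [6] and [1]. To our recollection, the harmonic series argument below is also the idea of the proof in [6]. We include it to exhibit the dependence on $s$.

**Theorem 2.1** *Let $h$ be a classifier that is constant on each of $s$ rectangles partitioning $\mathbb R^d$. For every distribution, $n\geq2$ and $k\ge1$, the tree $g_n$ grown by $k$ steps on the whole sample satisfies*

$$\mathbb EL(g_n)\le L(h)+\delta_k+C_d\sqrt{\frac{k\log n}{n}},$$

*where $C_d$ depends only on $d$, in each of the following cases:*

$$\delta_k=\begin{cases}\sqrt{s/(s+2k)}&\text{for the greedy tree with }d=1,\\ (k+1)^{-1/(4s)}&\text{for the greedy tree with }d=2,\\ (k+1)^{-1/s}&\text{for the overlapping variant with any }d.\end{cases}$$

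*In these cases the forest is consistent for every distribution if $nq_n\to\infty$, $k\to\infty$ and $k=o(nq_n/\log(nq_n))$.*

PROOF. After $j$ steps, we partition the space into at most $p_j$ pieces such that $h$ is constant on each piece and each piece may be cut out at the next step. On the line, the endpoints of all the intervals give $p_j=s+2j$. For the overlapping variant, intersecting the cells with the rectangles of $h$ gives $p_j=s(j+1)$.

In the plane, each of the $j+1$ cells is a rectangle with disjoint rectangular holes, and there are $j$ holes in all. Sweep a cell with a vertical line. At most two new rectangles start where a hole begins, and at most one where it ends. A cell with $r$ holes thus splits into at most $3r+1$ rectangles, and we may take $p_j=s(4j+1)$.

Let $e_j$ be the training error after $j$ steps minus the training error of $h$. It is a sum over the pieces $T$ on which the two classifiers disagree. The term of $T$ is $S_n(T)$ if the tree predicts 0 there, and $-S_n(T)$ otherwise. By (1), each term is at most the gain of its piece. Therefore $e_{j+1}^+\le(1-1/p_j)e_j^+$, and

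$$e_k\le\exp\Big(-\sum_{j=0}^{k-1}1/p_j\Big)\le\delta_k.$$

We may assume $k\le n$. Trees with $k$ steps produce at most $M=2^{k+1}\big(k(n+1)^{2d}\big)^k$ labelings of $n$ points. By the Vapnik–Chervonenkis inequality [3, Section 3], the expected maximal difference between their training and true errors is at most $2\sqrt{2\log(2M)/n}$. This proves the bound.

Finite unions of rectangles approximate every Borel set in $\mu$-measure, so $L(h)$ can be made arbitrarily close to $L^*$. Condition on $N$, and note that $N/(nq_n)\to1$ in probability. It follows that the subsampled tree is consistent. By (2), the expected excess risk of the forest is at most twice that of this tree. □

## 3 Rods and sleeves

All our examples have the following form. There is a countable family of pairwise disjoint rectangles, called *tubes*. Each tube $U$ contains a rectangle $P$, its *rod*, and $U\setminus P$ is its *sleeve*. Let $\Gamma_1$ be the union of the rods and $\Gamma_0$ the union of the sleeves. There is also a Borel set $F$, possibly empty, which meets no tube and is partitioned into Borel sets $F_0$ and $F_1$. The measure $\mu$ has a density, and

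$$Y=\mathbb 1_{\{X\in\Gamma_1\cup F_1\}}.$$

Thus $L^*=0$, and we may assume that the data points are distinct.

A rod $P$ *blocks* a rectangle $T$ if $T$ meets the smallest rectangle containing the data points of $P$. A step *captures* $P$ if the selected rectangle lies in the tube of $P$ and contains the same data points as $P$. The *outer cell* is the complement of all rectangles selected so far. Observe that a rectangle in the outer cell cannot be blocked by a captured rod.

**Lemma 3.1** *Let $\theta>0$, and suppose that the data satisfy the following conditions.*

*(A) $S_n(T^c)\le0$ for every rectangle $T$, including the empty one.*

*(B) Every rectangle $T$ that lies in no tube and has $S_n(T)\ge\theta$ is blocked by a rod $P$ with $\mu_n(P)>S_n(T)$.*

*Then the outer cell always has label 0. As long as some uncaptured rod has $\mu_n(P)\ge\theta$, each step captures an uncaptured rod of maximal empirical measure.*

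*Suppose in addition that, for some $v>0$,*

*(C) every rectangle $T$ with $\mu(T\cap F)>v$ is blocked by a rod $P$ with $\mu_n(P)\ge\theta$.*

*Then, after any number of steps, $\mu\{x\in F:g_n(x)=1\}\le nv$.*

PROOF. Let $R$ be the outer cell, and suppose that all rectangles removed from it so far have $S_n>0$. For every rectangle $T\subset R$, possibly empty, (A) gives $S_n(R\setminus T)\le S_n(T^c)\le0$. So $R$ has label 0, and $\operatorname{gain}(T)=S_n(T)^+$ by (1).

While $R$ contains a data point with label 1, that point is a legal rectangle of positive gain. The selected rectangle then has positive gain, and our supposition persists. Once $R$ contains no such point, all of $R$ keeps the label 0, however it is subdivided. This proves the first claim. It also shows that $\{g_n=1\}$ is always covered by at most $n$ rectangles removed from the outer cell.

Assume that all steps so far were captures. Let $w\ge\theta$ be the largest empirical measure of an uncaptured rod. Every uncaptured rod $P$ is legal and has gain $\mu_n(P)$. The cells other than $R$ contain only data with label 1 and offer no gain. Hence the next selected rectangle $T$ lies in $R$ and has $S_n(T)\ge w$.

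If $T$ lay in no tube, then by (B) it would be blocked by a rod with $\mu_n(P)>w$. Such a rod is already captured, a contradiction. So $T$ lies in the tube of some rod $P$. As $S_n(T)>0$, it contains a data point of $P$, and $P$ is uncaptured. Therefore

$$w\le S_n(T)\le\mu_n(P)\le w.$$

Equality means that $T$ contains all data points of $P$ and none of its sleeve. This proves the second claim by induction.

The rectangles selected in this first phase do not meet $F$. When the phase ends, every rod with $\mu_n(P)\geq\theta$ is captured. By (C), every rectangle removed later from the outer cell has $\mu(T\cap F)\le v$. The last claim follows. □

To verify these conditions we use the relative deviation inequalities of Vapnik and Chervonenkis, see [3, Theorem 5.1]. Consider a class of sets with at most $M$ traces on any $2n$ points, and let $\rho\ge4\log(4M/\delta)/n$. With probability at least $1-2\delta$, every set $A$ in the class satisfies

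$$|\mu_n(A)-\mu(A)|\le\sqrt{\rho\mu(A)}+\rho.\tag{3}$$

We apply this to the intersections of rectangles with the five sets $\mathbb R^d,\Gamma_0,\Gamma_1,F_0,F_1$. Here $M\le5(2n+1)^{2d}$. Taking $\rho=c_d\log n/n$ with a suitable constant $c_d$, we obtain an event $E_n$ of probability at least $1-1/n$ on which (3) holds for all these sets.

On $E_n$, the difference $S_n-S$ is $O(\sqrt\rho)$ uniformly over the sets $T^c$ and $T\cap F$. Also, (3) implies

$$\tfrac12\mu(A)-2\rho\le\mu_n(A)\le\tfrac32\mu(A)+2\rho.\tag{4}$$

In particular, a rectangle of probability greater than $4\rho$ contains a data point, and

$$\mu(P)\ge4u\ \text{ and }\ u>2\rho\quad\text{imply}\quad\mu_n(P)>u.\tag{5}$$

All data outside $F\cup\Gamma_1$ have label 0, so (4) also gives

$$S_n(T)\le S_n(T\cap F)+\tfrac12e(T)+4\rho,\quad\text{where }\ e(T)=3\mu(T\cap\Gamma_1)-\mu(T\cap\Gamma_0).\tag{6}$$

Two devices will control $e(T)$. The *core* of a bounded open interval $G$ is its closed middle seventh. An interval that meets the core and leaves $G$ contains one of the two remaining parts of $G$. Hence, for every interval $I$,

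$$I\not\subset G\quad\text{implies}\quad\lambda(I\cap G)\ge4\lambda(I\cap\operatorname{core}G).\tag{7}$$

Next, let $V_1$ be a union of $\ell$ disjoint intervals of equal length, called *beads*. Let $V_0$ be disjoint from $V_1$ and contain an interval of that length between any two consecutive beads. For every interval $I$ there is a bead $B$ such that

$$\lambda(I\cap V_1)-\lambda(I\cap V_0)\le\lambda(I\cap B).\tag{8}$$

Indeed, take the first bead that $I$ meets, if any. Each further bead is offset by the interval of $V_0$ before it.

## 4 Inconsistency in three or more dimensions

**Theorem 4.1** *Let $d\ge3$ and $0<\varepsilon\le1/4$. There is a distribution with $L^*=0$ for which the greedy forest satisfies*

$$\liminf_{n\to\infty}\mathbb EL(f_n)\ge\frac12-\varepsilon$$

*whenever $nq_n\to\infty$. This holds for any number of trees, any tie-breaking rule, and any number of steps, even one that depends on the data. The distribution may be chosen to have either one of the following properties.*

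*(a) $X$ is uniform on $[0,1]^d$.*

*(b) $X$ is uniform on a subset of $[0,1]^d$ of volume at least $1-2\varepsilon$, the label is the indicator of a finite union of rectangles, and the supports of the two classes are at positive distance.*

PROOF. We build a set $F$ of almost full measure, half of it with label 1. Every rectangle carrying mass $v$ of $F$ will be pierced by a rod of mass at least a constant times $v^{5/6}$, which the greedy rule prefers.

*A Cantor set.* Choose $0<\tau<1/7$ with $(1-7\tau)^d\ge1-2\varepsilon$. Start from $[3\tau,1-3\tau]$. At stage $j=0,1,\dots$, remove from each of the $2^j$ current intervals an open middle *gap* of length

$$\gamma_j=(\tau/7)\,2^{-5j/4}.$$

The gaps eventually removed from one of these $2^j$ intervals have total length $\gamma_j/(1-2^{-1/4})<7\gamma_j$. In particular, all gaps together have length less than $\tau$, and the remaining set $K$ has $\lambda(K)\ge1-7\tau$. Put $F=K^d$.

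Suppose that an interval $I$ contains a gap, and let $j$ be the earliest stage of such a gap. Then $I$ meets only one of the $2^j$ intervals present at the start of stage $j$. Thus $\lambda(I\cap K)\le2^{-j}$, and the gaps contained in $I$ have total length less than $7\gamma_j$. Since any two points of $K$ have a gap between them, we obtain

$$\lambda(I\cap K)=t>0\quad\text{implies that $I$ contains a gap of length at least }(\tau/7)\,t^{5/4}.\tag{9}$$

Let $G^-$ and $G^+$ be the open left and right halves of a gap $G$. At most two gaps meet $I$ without being contained in it. So for every interval $I$ and either choice of sign,

$$\sum_G\lambda(I\cap\operatorname{core}G^\pm)\le9\max_G\lambda(I\cap\operatorname{core}G^\pm).\tag{10}$$

*The rods.* Let $J=[2\tau,1-2\tau]$. For a direction $i\in\{1,2,3\}$, read $i+1$ and $i+2$ cyclically in $\{1,2,3\}$. For each $i$ and each pair of gaps $G,H$, define a tube and its rod by

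$$\begin{aligned}U_i(G,H)&=\{x\in\mathbb R^d:\ x^{(i+1)}\in G^-,\ x^{(i+2)}\in H^+\},\\ P_i(G,H)&=\{x\in J^d:\ x^{(i+1)}\in\operatorname{core}G^-,\ x^{(i+2)}\in\operatorname{core}H^+\}.\end{aligned}$$

Distinct tubes of the same direction are disjoint. Tubes of directions $i$ and $i+1$ are disjoint too, because $x^{(i+2)}$ lies in the right half of a gap for the former and in a left half for the latter. No tube meets $F$. The rods have total volume at most $3(\tau/14)^2\le\tau/4$.

*The distributions.* Let $X$ be uniform on a set $\Omega$. In case (a), $\Omega=[0,1]^d$.

In case (b), choose $V_0$ and $V_1$ as in (8), both finite unions of closed intervals inside $(2\tau,3\tau)\cup(1-3\tau,1-2\tau)$. Use $\ell=6000$ beads, half on each side. Let $\Omega$ be the union of the following sets:

- the set $F$ and the shell $W=[0,1]^d\setminus[\tau,1-\tau]^d$;
- for each rod of direction $i$, its part where $x^{(i)}\in V_1$;
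- for each sleeve of direction $i$, its part in $J^d$ where $x^{(i)}\in V_0$.

In both cases $\Omega\supset F\cup W$ and $\lambda(\Omega)\ge1-2\varepsilon\ge1/2$.

Let $j_0\ge1$ be an integer to be chosen below. Color the $2^{j_0}$ intervals present at the start of stage $j_0$ alternately 0 and 1. Let $F_y$ be the set of points of $F$ whose first coordinate has color $y$. Then

$$\lambda(F_0)=\lambda(F_1),\qquad|\lambda(T\cap F_1)-\lambda(T\cap F_0)|\le2^{-j_0}\ \text{ for every rectangle }T.\tag{11}$$

Define $Y$ as in Section 3. Note that $\mu$ does not depend on $j_0$.

To check the remaining claims in (b), let $Q_y$ be the union of the part of $[3\tau,1-3\tau]^d$ whose first coordinate has color $y$ and the three sets

$$\{x\in J^d:\ x^{(i)}\in V_y,\ \ x^{(i+1)},x^{(i+2)}\in[3\tau,1-3\tau]\},\qquad i=1,2,3.$$

Class 1 is supported on $Q_1$, a finite union of closed rectangles. Class 0 is supported on $Q_0\cup\overline W$. These two compact sets are disjoint, as required.

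*Piercing rectangles.* From now on we work on $E_n$, with $n$ large, and put $\theta=6000\rho/\tau$. We claim that there is a constant $a>0$, independent of $j_0$ and $n$, with the following property.

(∗) *If $T$ is a rectangle and $\mu(T\cap F)=v>0$, then there is a rod $P$ with $\mu(P)\ge av^{5/6}$ which blocks $T$ provided that $\mu(P)\ge4\theta$.*

Write $T=I_1\times\dots\times I_d$ and $t_r=\lambda(I_r\cap K)\in(0,1]$. Then $t_1t_2t_3\ge\lambda(T\cap F)\ge v/2$. If $t_i$ is the smallest of $t_1,t_2,t_3$, then $t_{i+1}t_{i+2}\ge(v/2)^{2/3}$. By (9), there are gaps $G\subset I_{i+1}$ and $H\subset I_{i+2}$ with

$$\lambda(G)\lambda(H)\ge(\tau/7)^2(v/2)^{5/6}.$$

The probability of $P=P_i(G,H)$ is a fixed positive multiple of $\lambda(G)\lambda(H)$. This defines $a$.

For each coordinate $r\notin\{i+1,i+2\}$, the two ends $P\cap\{x^{(r)}<3\tau\}$ and $P\cap\{x^{(r)}>1-3\tau\}$ each have probability at least $\tau\mu(P)$. If $\mu(P)\ge4\theta$, this exceeds $4\rho$, so both ends contain data. The $r$-th side of the smallest rectangle containing the data of $P$ then contains $K$, and therefore meets $I_r$. Its other two sides lie in $I_{i+1}$ and $I_{i+2}$. This proves (∗).

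Now fix $j_0$ so large that $2^{-j_0}\le\tau/4$ and

$$a(u/4)^{5/6}\ge4u\qquad\text{for all }0<u\le2^{3-j_0}.\tag{12}$$

We verify the three conditions of Lemma 3.1.

*Condition (A).* If $T\supset[\tau,1-\tau]^d$, then $T^c$ contains no data with label 1. Otherwise some side of $T$ misses $[0,\tau]$ or misses $[1-\tau,1]$, so $T^c$ contains a part of $W$ of volume $\tau$. By (11) and the bound on the volume of the rods,

$$\lambda(\Omega)S(T^c)\le-\tau+\tau/4+2^{-j_0}\le-\tau/2.$$

Hence $S_n(T^c)\le-\tau/2+O(\sqrt\rho)<0$, uniformly in such $T$.

*Condition (B).* Let $T=I_1\times\dots\times I_d$ lie in no tube, with $u=S_n(T)\ge\theta$.

Suppose first that $S_n(T\cap F)\ge u/2$. By (11), $u/2\le2^{1-j_0}+O(\sqrt\rho)$, so $u\le2^{3-j_0}$ for large $n$. By (4),

$$u/2\le\mu_n(T\cap F_1)\le\tfrac32\mu(T\cap F)+2\rho,$$

so $\mu(T\cap F)\ge u/4$. By (∗) and (12), $T$ is blocked by a rod with $\mu(P)\ge4u$. By (5), $\mu_n(P)>u$.

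Suppose next that $S_n(T\cap F)<u/2$. Then (6) gives $e(T)\ge u-8\rho\ge u/2$. Fix a direction $i$. In the coordinates $i+1$ and $i+2$, the cross-section of $T$ meets that of $P_i(G,H)$ in a set of area

$$b_{GH}=\lambda(I_{i+1}\cap\operatorname{core}G^-)\,\lambda(I_{i+2}\cap\operatorname{core}H^+).$$

Since $T$ is not contained in the tube, (7) shows that the corresponding area in the sleeve is at least $3b_{GH}$. In case (a) this yields $e(T)\le0$, a contradiction.

In case (b), put $\kappa=\lambda(\Omega)^{-1}\prod_{r>3}\lambda(I_r\cap J)$. By (8) and (10), there is a bead $B$ such that direction $i$ contributes to $e(T)$ at most

$$3\kappa\big(\lambda(I_i\cap V_1)-\lambda(I_i\cap V_0)\big)\sum_{G,H}b_{GH}\le243\,\kappa\,\lambda(I_i\cap B)\max_{G,H}b_{GH}.$$

There are three directions. So for some $i$, some rod $P$ of direction $i$, and some bead $B$,

$$\mu\big(T\cap P\cap\{x^{(i)}\in B\}\big)\ge\frac{e(T)}{729}\ge\frac u{1458}>4\rho.$$

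Thus $T$ contains a data point of $P$, and $P$ blocks $T$. The 6000 beads carry equal shares of the mass of $P$, so $\mu(P)\ge6000u/1458\ge4u$. Again (5) gives $\mu_n(P)>u$.

*Condition (C).* By (∗) and (5), this holds with $v=(4\theta/a)^{6/5}$.

*Conclusion.* By Lemma 3.1, for large $n$ and with probability at least $1-1/n$,

$$\mu\{x\in F:g_n(x)=1\}\le n(4\theta/a)^{6/5}=O\big(n^{-1/5}(\log n)^{6/5}\big),$$

simultaneously for all numbers of steps and all ways of breaking ties. Apply this to the subsample, whose size tends to infinity in probability. We get $\mathbb P\{X\in F,\ g_n(X,Z)=1\}\to0$. By (2), the same holds for $f_n$. Therefore

$$\liminf_{n\to\infty}\mathbb EL(f_n)\ge\mu(F_1)\ge\lambda(F)/2\ge1/2-\varepsilon.\qquad\square$$

**Remark.** For one tree with $k=o(n/\log n)$, the constant $1/2$ cannot be increased. The training error is at most $1/2$, and the deviation bound in the proof of Theorem 2.1 holds in every dimension. Note also that in case (b) a fixed number of legal steps, cutting out the rectangles of $Q_1$, gives zero error for all large $n$, almost surely. The failure is due entirely to the greedy choice. □

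**Remark.** In case (a) the design is uniform, while in case (b) the function $\mathbb P\{Y=1\mid X=x\}$ has an infinitely differentiable version. We do not know whether the rule can fail when $X$ is uniform on the cube and this function is continuous. □

## 5 A lower bound in the plane

The planar bound of Theorem 2.1 is useful only when $k$ is exponential in $s$. We now show that this is a property of the rule itself. The next result covers the whole range of $k$ in [1, Theorem 6.1].

**Theorem 5.1** *For every integer $\ell\ge96$ there is a distribution on $[0,1]^2\times\{0,1\}$ such that $X$ has a density bounded by $4/3$, the label is the indicator of a union of $\ell$ disjoint rectangles, and the following holds. If $nq_n\to\infty$, then for all sufficiently large $n$ and all $1\le k\le\sqrt{nq_n}$, the greedy forest with $k$ steps per tree satisfies*

$$\mathbb EL(f_n)\ge\frac1{200}\,k^{-48/\ell}.$$

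PROOF. Let $\alpha=24/\ell\le1/4$ and $J=[1/4,3/4]$. Starting from $J$, remove at each stage the open middle fraction $\alpha$ of every remaining interval. The $2^j$ gaps of stage $j$ have length $\gamma_j=(\alpha/2)((1-\alpha)/2)^j$. The gaps inside an interval present at the start of stage $j$ have total length $\gamma_j/\alpha$. As in (10), for every interval $I$,

$$\sum_G\lambda(I\cap\operatorname{core}G)\le\frac2\alpha\max_G\lambda(I\cap\operatorname{core}G),\tag{13}$$

where we used $2+1/\alpha\le2/\alpha$.

Each gap $G$ gives a tube $\mathbb R\times G$ with rod $J\times\operatorname{core}G$. Take $F=\emptyset$. Divide $J$ into $2\ell$ equal intervals and assign them alternately to $V_1$ and $V_0$. Let $X$ be uniform on

$$\big([0,1]^2\setminus J^2\big)\ \cup\ \bigcup_G\big(V_1\times\operatorname{core}G\big)\ \cup\ \bigcup_G\big(V_0\times(G\setminus\operatorname{core}G)\big).$$

This set has area at least $3/4$. With $Y$ as in Section 3, almost surely $Y=1$ if and only if $X\in V_1\times J$. The part of the set with label 1 has area $1/56$.

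Consider first one tree on $n$ observations, with $k\le\sqrt{2n}$. We work on $E_n$, with $n$ large, and put $\theta=2\ell\rho$.

Condition (A) holds as before. If $T\supset J^2$, then $T^c$ has no data with label 1. Otherwise $S(T^c)\le-1/4+1/56$.

For (B), let $T$ lie in no tube, with $u=S_n(T)\ge\theta$. By (6), $e(T)\ge u$. By (7), (8) and (13), there are a bead $B$ and a gap $G$ such that

$$\mu\big(T\cap(B\times\operatorname{core}G)\big)\ge\frac{\alpha\,e(T)}6\ge\frac{4u}\ell>4\rho.$$

So the rod $P$ of $G$ has a data point in $T$, and blocks $T$. Its $\ell$ beads have equal mass, so $\mu(P)\ge4u$. By (5), $\mu_n(P)>u$.

Choose $j$ with $k\le2^j<2k$, and let $w$ be the probability of a rod of stage $j$. Since $1-\alpha\ge2^{-2\alpha}\ge2^{-1/2}$,

$$w\ge\frac\alpha{56}\Big(\frac{1-\alpha}2\Big)^j\ge\frac\alpha{56}(2k)^{-3/2}.$$

This is at least a constant times $n^{-3/4}$. Hence $w\ge4\theta$ for large $n$, uniformly in $k$.

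By (4), each of the $2^j\ge k$ rods of stage $j$ has empirical measure greater than $w/4\ge\theta$. By Lemma 3.1, each of the first $k$ steps captures a rod of empirical measure greater than $w/4$. A rod of stage $j+3$ or later has probability at most $w/8$, and so empirical measure at most $3w/16+2\rho<w/4$. All these rods remain in the outer cell and receive the label 0. Their union is a deterministic set of probability at least

$$\frac{(1-\alpha)^{j+3}}{56}\ge\frac1{56}\cdot\frac{27}{64}\,(2k)^{-2\alpha}\ge\frac1{190}\,k^{-48/\ell}.$$

Finally, the subsample has size $N\ge nq_n/2$ with probability tending to one, and then $k\le\sqrt{2N}$. By (2), $\mathbb P\{f_n(x)=1\}\to0$, uniformly over $k$ and over $x$ in this union. The true label there is 1, and the theorem follows. □

The Bayes classifier in this example is constant on $s=2\ell+4$ rectangles partitioning the plane. Thus, for fixed $k$ and $nq_n\to\infty$, Theorems 2.1 and 5.1 and inequality (2) place the expected error of the forest asymptotically between $k^{-48/\ell}/200$ and $2(k+1)^{-1/(8\ell+16)}$. The two exponents agree up to a universal factor.
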